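# SOFT-ARGMAX FOR QUOTIENTS BY FINITE GROUPS: THE WORST-CASE TRADE-OFF BETWEEN WIDTH AND ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Soft-argmax reads a prediction from the averages of $N$ features under a heatmap. On real projective space, quadratic features keep the error within a dimension-free multiple of the heatmap's expected distance to the target. We determine what such a guarantee costs for other finite symmetry groups. For $d\ge3$, $q\ge2$ and a multiple $K\ge768$, the number of features needed on the worst quotient $S^{d-1}/G$ with $G\subset O(d)$ and $|G|\le q$ satisfies

$$\log N\;\asymp\;\log d+\frac{\min\{d,\log q\}}{K^2},$$

up to absolute constant factors. The lower bound allows arbitrary features and decoders. Its exponential part already holds for cyclic groups acting freely, and persists for deterministic readouts that choose their averages adaptively. The matching upper bound uses one pass of continuous features and a convex loss that controls the recovered error. With $d$ in place of the minimum, it extends to compact groups and to closed manifolds of nonnegative Ricci curvature. We also show that unlabelled weighted graphs require exponentially many features for every fixed $K$. The constants are large, and the results concern the number of features rather than running time.

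## 1 INTRODUCTION

A sharply peaked heatmap can have exactly the same feature averages as a flat one. Soft-argmax sees only these averages, so no decoder can then locate the peak. For undirected lines, El-Zein et al. (2026) rule this out with the Veronese embedding. Their readout on $S^{d-1}/\{\pm I\}$ uses $d(d+1)/2$ features, and its error bound does not depend on $d$. They close by pointing to invariant embeddings as a route to all quotients by finite groups. We ask whether the guarantee carries over, and how many features it takes.

Existing results supply embeddings. Orbits can be separated by $O(d)$ invariants (Dym & Gortler, 2025), and finite quotients have bi-Lipschitz embeddings whose distortion depends on the dimension or the group (Eriksson-Bique, 2018; Cahill et al., 2025). Embeddings of powers of the metric give two further options. Those of Naor & Neiman (2012) yield $O(d)$ features and an error multiple polynomial in $d$. Those of Har-Peled & Mendel (2006) yield a constant multiple with $e^{O(d)}$ features.

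There are also known obstructions. Khot & Naor (2006) show that certain flat tori and quotients by codes embed poorly in $L_1$, and Naor (2017) derives dimension bounds for normed spaces from spectral gaps. These statements do not cover readouts, whose features may be discontinuous and whose decoders need not involve a norm.

We prove matching bounds for readouts themselves. The lower bound uses quotients of the Khot–Naor type and a spectral argument from statistical query theory (Kearns, 1998; Diakonikolas et al., 2017). Statistical queries have a positive tolerance, whereas we must match averages exactly. The upper bound turns the correlated sampling protocol of Braverman & Rao (2011) into a feature map and combines scales by the method of Assouad (1983). Our contributions are:

- **An obstruction to averaging.** On suitable lens spaces, an error bound independent of dimension requires exponentially many averages, even if they are chosen adaptively (Theorem 1).
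- **A readout and an objective for every group.** We construct continuous features and a convex loss for quotients of spheres, and of closed manifolds with nonnegative Ricci curvature (Theorem 2).
- **The worst-case trade-off.** For $K\ge768$, the two bounds determine $\log N$ up to a constant factor, jointly in dimension, group order and accuracy (Theorem 3).

## 2 Problem formulation and geometric background

### 2.1 Quotient geometry of labels

A finite group $G\subset O(d)$ identifies unit vectors that describe the same object. The label space is $X=S^{d-1}/G$ with the metric

$$\rho([x],[y])=\min_{g\in G}|x-gy|.$$

For $G=\{\pm I\}$, this is within a factor $\sqrt2$ of the projective chordal distance. Quotients of Riemannian manifolds by compact groups of isometries likewise carry the least distance between representatives.

A *heatmap* on a metric space $(X,\rho)$ is a finitely supported probability measure $P$. Its *aggregate* under a feature map $\Phi$ and its *dispersion* about a target $x^\star$ are

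$$\Phi(P)=\sum_xP(x)\Phi(x),\qquad \bar\rho(P,x^\star)=\sum_xP(x)\rho(x,x^\star).$$

Features are functions on $X$, so invariance to the choice of representative is automatic. Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

### 2.2 Requirements and limitations of averaging readouts

**Definition 1 (Width).** A *one-pass readout* of width $N$ has the form $\mathcal R(P)=D(\Phi(P))$, for arbitrary maps $\Phi:X\to\mathbb R^N$ and $D:\mathbb R^N\to X$. An *adaptive readout* of width $N$ is a deterministic procedure that requests the exact averages of at most $N$ real functions and then returns a point of $X$. Each function may depend on the previous answers.

One-pass readouts include those with learned features and decoders. Adaptive readouts also include iterated soft-argmax and align-and-average from a fixed starting point, when the averages from all iterations are counted.

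**Definition 2 (Accuracy).** A readout is *$K$-accurate* if

$$\rho(\mathcal R(P),x^\star)\le K\,\bar\rho(P,x^\star)\qquad\text{for all }P\text{ and }x^\star.$$

Theorem 1(ii) of El-Zein et al. (2026) implies that Veronese soft-argmax is $2\sqrt2$-accurate in every dimension. On any compact space, a minimiser of $\bar\rho(P,\cdot)$ is $2$-accurate by the triangle inequality. The heatmap therefore always contains enough information, and the question is how much of it survives averaging.

Embeddings give sufficient conditions. Suppose that $X$ is compact and $\rho(x,y)^\alpha\le\|\Phi(x)-\Phi(y)\|\le A\rho(x,y)^\alpha$ for some norm and some $0<\alpha\le1$. By Jensen's inequality, nearest-point decoding is $(2A)^{1/\alpha}$-accurate.

Our obstruction concerns close relatives of projective space. For a prime $p$ and $a\in\{1,\dots,p-1\}^m$, let $G_a$ be generated by

$$\operatorname{diag}\big(e^{2\pi ia_1/p},\dots,e^{2\pi ia_m/p}\big).$$

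This group acts freely on the unit sphere of $\mathbb C^m$. The *lens space* $L_a=S^{2m-1}/G_a$ is thus a smooth manifold, and it carries a Riemannian metric of constant curvature.

**Theorem 1 (Averaging can miss concentrated evidence).** *Let $m\ge48$, and let $p$ be a prime with $e^{m/16}\le p\le e^{m/8}$. For all but a fraction $2e^{-m/48}$ of the vectors $a$, the following holds. If $0<t\le1$ and an adaptive readout on $L_a$ has width $N$ with*

$$N+1\le\frac t{32}\exp\Big(\frac{mt^2}{6000}\Big),$$

*then some heatmap and target satisfy $\bar\rho(P,x^\star)\le t$ and $\rho(\mathcal R(P),x^\star)\ge1/4$. In particular, for $K\ge1$, every $K$-accurate adaptive readout has*

$$N+1>\frac1{160K}\exp\Big(\frac{m}{150000K^2}\Big).\tag{1}$$

Such primes exist by Bertrand's postulate. The proof is in Appendices A.1–A.3. It starts from a diffusion bump on a fixed grid and changes a small fraction of its mass. All requested averages then equal those of the uniform heatmap. Since $t$ is arbitrary, subexponential width excludes every dimension-free modulus of concentration-consistency, linear or otherwise.

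## 3 Hashed soft-argmax

Let $M$ be $\mathbb R^d$ or a closed connected $d$-dimensional Riemannian manifold with nonnegative Ricci curvature. Let $G$ be a compact group of isometries of $M$, and let $X\subset M/G$ be compact with at least two points. Put

$$b=\begin{cases}\min\{d,\log(2|G|)\}&\text{if }M=\mathbb R^d\text{ and }G\text{ is finite},\\ d&\text{otherwise}.\end{cases}$$

For $K\ge768$, set $k=\min\{K/64,\,12\sqrt d\}\ge12$ and $\Lambda=8\cdot10^d$.

### 3.1 Features and aggregation

Fix a scale $R$, and blur every label with Gaussian noise of width about $R/\sqrt b$. Labels at distance $R$ remain distinguishable. Labels at distance $R/k$ have likelihood ratio at most $Ce^{Cb/k^2}$ outside a set of small probability. Shared randomness then lets a hash with about that many values identify a sample from a nearby blurred label. Our features are interpolated indicators of these hash values. The randomness is fixed once, so the final readout is deterministic.

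**Lemma 1 (Features for one scale).** *There is a normed space $\mathcal E$ of dimension at most $Cd^4e^{Cb/k^2}$ with the following property. For every $R>0$, with $r=R/k$, there is a $(\Lambda/r)$-Lipschitz map $\phi_R$ from $X$ into the unit ball of $\mathcal E$. Whenever $2R\le\rho(x,y)\le4R$, some linear functional $h$ of norm at most one satisfies, for all $u\in X$,*

$$h(\phi_R(u))\le\frac14+\frac{\rho(u,x)}r,\qquad h(\phi_R(u))\ge\frac34-\frac{\rho(u,y)}r.\tag{2}$$

Appendix A.5 gives the construction. Widely separated scales can share coordinates. Put $R_i=2^{-i}\operatorname{diam}(X)/4$ for $i\ge0$. Let $\ell$ be the least positive integer with $2^{-\ell/2}\le1/(64\Lambda k)$, and define

$$\Phi=(\Phi^{(0)},\dots,\Phi^{(\ell-1)}),\qquad \Phi^{(j)}=\sum_{i\ge0,\ i\equiv j\ (\mathrm{mod}\ \ell)}2^{-i/2}\phi_{R_i}.\tag{3}$$

The heatmap is aggregated linearly to $\hat v=\Phi(P)$.

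### 3.2 Supervision

As in Veronese supervision, the objective is applied before decoding. It charges an aggregate the least dispersion compatible with it:

$$\mathcal L(v,x)=\inf\{\bar\rho(P',x):\Phi(P')=v\},\qquad v\in\operatorname{conv}\Phi(X).\tag{4}$$

Mixing heatmaps shows that $\mathcal L$ is convex in $v$. It is $1$-Lipschitz in $x$, and $\mathcal L(\Phi(x),x)=0$.

### 3.3 Geometric recovery

The prediction is a fixed choice of

$$\hat x\in\arg\min_{x\in X}\mathcal L(\hat v,x).\tag{5}$$

A minimiser exists by compactness. The guarantees below hold for every choice.

## 4 THEORETICAL ANALYSIS

**Theorem 2 (Accurate recovery on quotients).** *In the setting of Section 3, for every $K\ge768$, the readout (3)–(5) has the following properties.*

(i) ***Width.*** *The map $\Phi$ is continuous and has $N\le Cd^5\exp(Cb/K^2)$ coordinates.*

(ii) ***Supervision.*** *Every heatmap $P$ and target $x^\star$ satisfy $\rho(\hat x,x^\star)\le K\mathcal L(\Phi(P),x^\star)$.*

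(iii) ***Accuracy.*** *The readout is $K$-accurate.*

The proof is in Appendix A.6. For groups of order polynomial in $d$, such as cyclic shifts of coordinates, the theorem gives a dimension-free error bound at polynomial width. It also covers Grassmannians, rotation groups, flat tori and their quotients, with $b$ equal to the dimension of the manifold being divided by the group.

Let $W(d,q,K)$ be the least $N$ such that every $S^{d-1}/G$ with $G\subset O(d)$ and $|G|\le q$ has a $K$-accurate one-pass readout of width $N$.

**Theorem 3 (Worst-case trade-off).** *For $d\ge3$, $q\ge2$ and $K\ge768$,*

$$c\Big(\log d+\frac{\min\{d,\log q\}}{K^2}\Big)\le\log W(d,q,K)\le C\Big(\log d+\frac{\min\{d,\log q\}}{K^2}\Big).$$

*For fixed $s\ge6$ and $d\to\infty$, the best accuracy constant attainable for all finite $G\subset O(d)$ at width at most $d^s$ is $\Theta_s(\sqrt{d/\log d})$. This second statement holds for both one-pass and adaptive readouts.*

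Appendix A.7 proves the theorem. For groups of order up to $e^d$, the worst-case cost of symmetry is therefore $|G|^{\Theta(1/K^2)}$, up to factors polynomial in $d$. Iterating the readout does not improve this exponent beyond a constant factor.

The obstruction also occurs in a standard label space. Let $\mathcal G_n$ consist of the real symmetric $n\times n$ matrices of unit Frobenius norm, modulo simultaneous permutations of rows and columns. Its points are unlabelled graphs with vertex and edge weights.

**Corollary 1 (Graph-valued labels).** *For all sufficiently large $n$ and all $K\ge1$, every $K$-accurate adaptive readout on $\mathcal G_n$ has $N+1\ge e^{cn/K^2}/(160K)$. For $K\ge768$, a one-pass readout of width at most $Cn^{10}e^{Cn\log n/K^2}$ suffices.*

The proof is in Appendix A.8.

## 5 Conclusions

Invariant features exist for every finite group, but the combination of polynomial width and a dimension-free error bound does not always survive. It is available for groups of polynomial order. It fails for some cyclic groups acting freely, and for weighted graphs. The loss of information occurs during averaging, so training the features or the decoder cannot repair it. Readouts that sample from the heatmap or act nonlinearly on its probabilities are outside the lower bound.

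**Outlook.** Theorem 3 is a worst-case statement. A reflection group, however large, has a quotient isometric to a chamber of the sphere, and hence a $2$-accurate readout of width $d$. We do not determine the width for each individual group, and a logarithmic gap remains in the exponent for graphs. The constants make our bounds asymptotic. We also make no claim that the decoder is continuous or efficiently computable.

## REFERENCES

P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111, 1983.

N. S. Bakhvalov. On the optimality of linear methods for operator approximation in convex classes of functions. *USSR Comput. Math. Math. Phys.*, 11, 1971.

M. Braverman and A. Rao. Information equals amortized communication. In *FOCS*, 2011.

J. Cahill, J. W. Iverson, D. G. Mixon, and D. Packer. Group-invariant max filtering. *Found. Comput. Math.*, 25, 2025.

G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 34, 2005.

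I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

N. Dym and S. J. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.*, 25, 2025.

B. El-Zein, D. Eckert, P. Zech, C. Syben, B. Geiger, S. Kappler, and S. Stober. Soft-argmax for the projective plane via the Veronese embedding. arXiv:2609.00521, 2026.

S. Eriksson-Bique. Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds. *Geom. Topol.*, 22, 2018.

R. G. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

A. Gupta, R. Krauthgamer, and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. In *FOCS*, 2003.

S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 35, 2006.

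M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45, 1998.

S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 334, 2006.

A. Naor. A spectral gap precludes low-dimensional embeddings. In *SoCG*, 2017.

A. Naor and O. Neiman. Assouad's theorem with dimension independent of the snowflaking. *Rev. Mat. Iberoam.*, 28, 2012.

I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 39, 1991.

F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields*, 109, 1997.

## A MATHEMATICAL FOUNDATIONS AND PROOFS

### A.1 Matching the averages of the uniform heatmap

Write $Pf$ for the average of $f$ under $P$, and put $\mathrm{TV}(P,P')=\max_E|P(E)-P'(E)|$.

**Lemma A.1 (Exact matching).** *Let $\nu$ be uniform on a finite set $\Omega$. Let $(B_x)_{x\in\Omega}$ be probability measures on $\Omega$ with $\mathbb E_{x\sim\nu}B_x=\nu$. Suppose that, for some $\lambda>0$ and all real $f$,*

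$$\mathbb E_{x\sim\nu}|B_xf-\nu f|^2\le\lambda^2\,\nu(f^2).$$

*For any $N$ real functions on $\Omega$, there are probability measures $P_x$ that give these functions the same averages as $\nu$ and satisfy*

$$\mathbb E_{x\sim\nu}\mathrm{TV}(P_x,B_x)\le2(N+1)\lambda^{2/3}.$$

*Proof.* Let $V\subset L^1(\nu)$ be the span of the functions and the constants, with dimension $n\le N+1$. By Auerbach's lemma, it has a basis $f_1,\dots,f_n$ such that $\|f_i\|_1=1$ and $\max_i|a_i|\le\|\sum_ia_if_i\|_1$ for all coefficients $a_i$. Put

$$\Omega_0=\Big\{\sum_i|f_i|\le\lambda^{-2/3}\Big\}.$$

Markov's inequality gives $\nu(\Omega\setminus\Omega_0)\le n\lambda^{2/3}$. Define

$$l_x(f)=(B_x-\nu)(f\mathbf 1_{\Omega_0}),\qquad \varepsilon_x=\sum_i|l_x(f_i)|.$$

Then $|l_x(f)|\le\varepsilon_x\|f\|_1$ on $V$. Since $\nu(f_i^2\mathbf 1_{\Omega_0})\le\lambda^{-2/3}$, the hypothesis gives $\mathbb E\varepsilon_x\le n\lambda^{2/3}$.

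If $\varepsilon_x\ge1$, take $P_x=\nu$. Otherwise, the Hahn–Banach theorem gives a function $\kappa_x$ with $\|\kappa_x\|_\infty\le\varepsilon_x$ and $\nu(\kappa_xf)=l_x(f)$ on $V$. Set

$$P_x=\nu+(1-\varepsilon_x)\big(\mathbf 1_{\Omega_0}B_x-\mathbf 1_{\Omega_0}\nu-\kappa_x\nu\big).$$

This measure agrees with $\nu$ on $V$, so it has total mass one. Since $1-(1-\varepsilon_x)(1+\varepsilon_x)\ge0$, we also have $P_x\ge(1-\varepsilon_x)\mathbf 1_{\Omega_0}B_x\ge0$.

In both cases, $\mathrm{TV}(P_x,B_x)\le\varepsilon_x+B_x(\Omega\setminus\Omega_0)$. Averaging over $x$ proves the claim. □

### A.2 Failure on quotients by codes

For a prime $p$, embed $\mathbb Z_p^m$ in the unit sphere by $\iota(x)=m^{-1/2}(e^{2\pi ix_j/p})_j$. For a subgroup $\Gamma$, give $\Omega=\mathbb Z_p^m/\Gamma$ the metric

$$\rho(x,y)=\min_{g\in\Gamma}|\iota(x)-\iota(y+g)|.$$

Its diameter is at most $2$. Let $\Gamma^\perp$ be the set of $w$ with $w\cdot g\equiv0\pmod p$ for all $g\in\Gamma$. We represent its elements by integer vectors with entries in $[-p/2,p/2]$.

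**Proposition A.1.** *Suppose that $m\ge6$, $|\Gamma|\le e^{m/8}$, and $|w|^2\ge\gamma m>0$ for all nonzero $w\in\Gamma^\perp$. Let $X$ contain an isometric copy of $\Omega$, and let $0<t\le1$. If an adaptive readout on $X$ has*

$$N+1\le\frac t{32}e^{\gamma mt^2/30},$$

*then for at least half of the targets in $\Omega$, it errs by at least $1/4$ on some heatmap of dispersion at most $t$. Consequently, $K$-accuracy with $K\ge1$ requires*

$$N+1>\frac1{160K}e^{\gamma m/(750K^2)}.\tag{6}$$

*Proof.* Put $\eta=t^2/(16\pi^2)$. Let $\xi$ have independent coordinates, each a continuous-time simple random walk on $\mathbb Z_p$ of total jump rate one, run from $0$ for time $\eta p^2$. Let $B_x$ be the law of $x+\xi$ in $\Omega$.

The characters indexed by $\Gamma^\perp$ form an orthonormal basis of $L^2(\nu)$. Averaging over $\xi$ multiplies the character $w$ by

$$\exp\Big(-\eta p^2\sum_j\big(1-\cos(2\pi w_j/p)\big)\Big)\le e^{-8\eta|w|^2}.$$

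Here we used $1-\cos\theta\ge2\theta^2/\pi^2$ for $|\theta|\le\pi$. Lemma A.1 therefore applies with $\lambda=e^{-8\eta\gamma m}$, and $\lambda^{2/3}\le e^{-\gamma mt^2/30}$. Moreover,

$$\mathbb E|\iota(x+\xi)-\iota(x)|^2=2-2e^{-\eta p^2(1-\cos(2\pi/p))}\le4\pi^2\eta,$$

so $\bar\rho(B_x,x)\le t/2$.

We handle adaptivity by fixing one transcript, as in Bakhvalov (1971). Run the readout on the heatmap $\nu$, and let $o\in X$ be its output. Apply Lemma A.1 to the functions it requests. By induction on the requests, the run on each $P_x$ receives the same answers and also returns $o$.

The mean of $\mathrm{TV}(P_x,B_x)$ is at most $t/16$. For at least three quarters of the targets it is therefore at most $t/4$, and then

$$\bar\rho(P_x,x)\le t/2+2(t/4)=t.$$

It remains to show that few targets are near $o$. For fixed $y\in\Omega$, the event $\rho(x,y)<1/2$ requires $\operatorname{Re}\langle\iota(x),\iota(y+g)\rangle>7/8$ for some $g\in\Gamma$. Hoeffding's inequality bounds its probability by

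$$|\Gamma|e^{-49m/128}\le e^{-m/4}\le1/4.$$

If the set $\{x\in\Omega:\rho(o,x)<1/4\}$ is nonempty, all its points are at distance less than $1/2$ from one of them. Its measure is thus at most $1/4$, which proves the first claim. Taking $t=1/(5K)$ gives (6). □

Accuracy is unchanged by rescaling the metric. Hence (6) also holds when $X$ contains a rescaled copy of $\Omega$.

### A.3 Failure on lens spaces

*Proof of Theorem 1.* Let $\Gamma\subset\mathbb Z_p^m$ be generated by $a$. Then $|\Gamma|=p\le e^{m/8}$, and $\iota$ embeds $\Omega$ isometrically in $L_a$. The number of integer vectors with $|w|^2<m/200$ is at most

$$e^{6m/200}\Big(\sum_{j\in\mathbb Z}e^{-6j^2}\Big)^m\le\exp\big((0.03+3e^{-6})m\big)\le e^{m/24}.$$

Choose $a$ uniformly. For $w\not\equiv0$, condition on all coordinates of $a$ except one at which $w$ is nonzero. This gives $\Pr(w\cdot a\equiv0)\le1/(p-1)\le2e^{-m/16}$. Outside an event of probability at most $2e^{-m/48}$, Proposition A.1 applies with $\gamma=1/200$. □

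### A.4 Packing, blurring and partitions

We now work in the setting of Section 3. Balls are closed, and an $s$-separated set has pairwise distances at least $s$.

**Packing.** For $R\ge s$, an $s$-separated subset of a ball of radius $R$ in $X$ has size at most

$$(5R/s)^d.\tag{7}$$

Indeed, lift the points to representatives within distance $R$ of one lift of the centre. The open balls of radius $s/2$ about these lifts are disjoint. They all lie within distance $2R+s/2$ of the centre of the one with least volume. The Bishop–Gromov inequality, $\operatorname{vol}B(z,\tau u)\le\tau^d\operatorname{vol}B(z,u)$ for $\tau\ge1$, gives (7).

**Blurring.** Let $\mathsf H_\sigma=e^{\sigma^2\Delta/2}$ be the heat operator on $M$. In $\mathbb R^d$ it adds Gaussian noise of covariance $\sigma^2I$. We use two standard consequences of nonnegative Ricci curvature. By Laplacian comparison, the mean squared displacement is at most $d\sigma^2$. By the Harnack inequality of Wang (1997),

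$$(\mathsf H_\sigma f(z))^2\le e^{\operatorname{dist}(z,y)^2/\sigma^2}\,\mathsf H_\sigma(f^2)(y)$$

for bounded measurable $f\ge0$. In $\mathbb R^d$, the latter follows from Cauchy–Schwarz.

For $z\in X$, let $\mu_z$ be the $G$-average of the heat distribution started at a lift of $z$, and let $g_z$ be its density. Apply the Harnack inequality at closest lifts of $z$ and $y$, with $f$ the $G$-average of $\mathbf 1_E$. Since $f^2\le f$,

$$\mu_z(E)^2\le e^{\rho(z,y)^2/\sigma^2}\mu_y(E)\qquad\text{for all Borel }E\subset M.\tag{8}$$

**Lemma A.2 (Distant labels remain distinguishable).** *Let $\delta=\rho(x,y)$ and $0<\sigma\le\delta/(40\sqrt b)$. Put $S=\{w\in M:\rho([w],y)<\rho([w],x)\}$. Then $\mu_z(M\setminus S)\le1/100$ if $\rho(z,y)\le\delta/4$, and $\mu_z(S)\le1/100$ if $\rho(z,x)\le\delta/4$.*

*Proof.* The second claim follows from the first by exchanging $x$ and $y$. Since $S$ is invariant, we may use the heat distribution from one lift $\tilde z$. Every point at distance less than $\delta/4$ from $\tilde z$ belongs to $S$. If $b=d$, Markov's inequality bounds the remaining mass by $16d\sigma^2/\delta^2\le1/100$.

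Otherwise, $M=\mathbb R^d$ and $b=\log(2|G|)$. Choose a lift $\tilde y$ within $\delta/4$ of $\tilde z$. A point outside $S$ lies in a half-space $\{w:|w-\tilde x|\le|w-\tilde y|\}$ for some lift $\tilde x$. Each of these half-spaces has distance at least $\delta/4$ from $\tilde z$. Their total Gaussian mass is at most $|G|e^{-\delta^2/(32\sigma^2)}\le|G|e^{-50b}\le1/100$. □

The next lemma makes the number of features independent of the scale. It uses the random partitions of Calinescu et al. (2005), combined with the local lemma as in Gupta et al. (2003).

**Lemma A.3 (Few partitions).** *There is $J=J(d)\le Cd^2\log(2d)$ such that, for every $s>0$, the space $X$ has $J$ partitions with two properties. Every cell lies in a ball of radius $32ds$. Every ball of radius $s$ lies in a cell of at least one partition.*

*Proof.* Put $s_0=16ds$. Choose a maximal $s$-separated set $Y$ and a maximal $s_0$-separated set $Z$. It suffices to treat the balls $B(y,2s)$ with $y\in Y$.

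The numbers $n_j(y)=|Z\cap B(y,s_0+4sj)|$ satisfy $n_0\ge1$ and $n_{4d}\le10^d<2^{4d}$. Hence some $j=j(y)<4d$ has $n_{j+1}(y)\le2n_j(y)$.

Give the points of $Z$ independent uniform priorities in $[0,1]$. For each $0\le j<4d$, form a partition by assigning $u$ to the point of least priority in $Z\cap B(u,s_0+4sj+2s)$. Its cells have the required size.

Take $j=j(y)$. With probability at least $1/2$, the point of least priority in $B(y,s_0+4s(j+1))$ lies in $B(y,s_0+4sj)$. All of $B(y,2s)$ is then assigned to that point.

Repeat independently $n$ times. The event that all repetitions fail for $y$ has probability at most $2^{-n}$. It depends only on priorities within distance $2s_0$ of $y$. By (7), it is mutually independent of all the failure events except at most $(320d)^d$, counting itself. The Lovász local lemma avoids every failure once $e\,2^{-n}(320d)^d\le1$. Take the least such $n$ and $J=4dn$. □

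### A.5 Construction for one scale

**Lemma A.4 (Short hashes).** *Let $r=R/k$, $\beta=\exp(14400b/k^2)$ and $Q=\lceil10^4\beta\rceil$. Let $Y\subset X$ have at most $n$ points, where $n\ge2$, and put $T=\lceil100\log n\rceil$. There are maps $\chi_1,\dots,\chi_T:Y\to\{1,\dots,Q\}$ with the following property. For all $x,y\in Y$ with $\rho(x,y)\ge R$, there are sets $A_1,\dots,A_T$ such that, for $z\in Y$,*

$$\frac{|\{i:\chi_i(z)\in A_i\}|}T\ \begin{cases}\ge3/4&\text{if }\rho(z,y)\le3r,\\ \le1/4&\text{if }\rho(z,x)\le3r.\end{cases}$$

*Proof.* Use the blur with $\sigma=R/(40\sqrt b)$, so that $e^{(3r)^2/\sigma^2}=\beta$. Take a Poisson process of unit intensity on $M\times[0,\infty)$. Give its points independent uniform colours in $\{1,\dots,Q\}$. The region

$$U_z=\{(w,u):u\le3g_z(w)\}$$

has volume $3$. Let $\chi(z)$ be the colour of its lowest Poisson point, or $1$ if it contains none. The latter event has probability $e^{-3}$.

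Given $x,y$, take $S$ from Lemma A.2, which applies because $3r\le R/4$. Let $A$ be the set of colours occurring in

$$U'=\{(w,u):w\in S,\ u\le300\beta g_y(w)\}.$$

Suppose that $\rho(z,y)\le3r$. For $E=\{g_z>100\beta g_y\}$, inequality (8) gives

$$\mu_z(E)^2\le\beta\mu_y(E)\le\mu_z(E)/100.$$

Thus $\operatorname{vol}(U_z\setminus U')\le3(\mu_z(E)+\mu_z(M\setminus S))\le0.06$. It follows that $\Pr(\chi(z)\notin A)\le e^{-3}+0.06<1/8$.

Suppose instead that $\rho(z,x)\le3r$. Then $\operatorname{vol}(U_z\cap U')\le0.03$. If the selected point is outside $U'$, its colour is independent of $A$, conditionally on the positions of all points. The expected number of points in $U'$ is at most $300\beta$. Therefore

$$\Pr(\chi(z)\in A)\le e^{-3}+0.03+300\beta/Q<1/8.$$

Finally, fix the randomness as in Newman (1991). Take $T$ independent copies. For each relevant triple $(x,y,z)$, Hoeffding's inequality bounds the probability of more than $T/4$ failures by $e^{-T/32}$. Since $n^3e^{-T/32}<1$, one outcome works for all triples. □

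*Proof of Lemma 1.* Choose a maximal $(r/2)$-separated set $Z\subset X$, and take the partitions of Lemma A.3 with $s=5R$. By (7), each cell contains at most $n=(1600dk)^d$ points of $Z$. Apply Lemma A.4 separately to the points of $Z$ in each cell, always with this $n$. Since $k\le12\sqrt d$, we have $T\le Cd\log(2d)$.

Let $\mathcal E=\mathbb R^{J\times T\times Q}$ with norm $\|v\|=\max_j\sum_{i,a}|v_{jia}|$. Its dimension obeys the stated bound and does not depend on $R$. For $z\in Z$, let $e(z)_{jia}=1/T$ if the $i$th map for the cell of $z$ in partition $j$ gives $z$ the colour $a$. Set all other entries to zero. Then $\|e(z)\|=1$. Define

$$\theta_z(u)=\big(1-\rho(u,z)/r\big)_+,\qquad \phi_R(u)=\frac{\sum_z\theta_z(u)e(z)}{\sum_z\theta_z(u)}.$$

The denominator is at least $1/2$, and at most $10^d$ terms are nonzero. Consequently, $\|\phi_R(u)\|\le1$ and

$$\|\phi_R(u)-\phi_R(u')\|\le4\sum_z|\theta_z(u)-\theta_z(u')|\le\Lambda\rho(u,u')/r.$$

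Now let $2R\le\rho(x,y)\le4R$. Choose a partition $j$ with a cell containing $B(y,5R)$. Choose $x_0,y_0\in Z$ within $r/2$ of $x,y$. Both lie in this cell, and $\rho(x_0,y_0)\ge R$. With their sets $A_i$ from Lemma A.4, put

$$h(v)=\sum_i\sum_{a\in A_i}v_{jia}.$$

This functional has norm at most one, and $0\le h\circ\phi_R\le1$.

If $\rho(u,y)\le r$, every $z$ contributing to $\phi_R(u)$ lies in the chosen cell and within $3r$ of $y_0$. Hence $h(\phi_R(u))\ge3/4$. In the same way, $h(\phi_R(u))\le1/4$ if $\rho(u,x)\le r$. Outside the respective balls, (2) follows from $0\le h\circ\phi_R\le1$. □

### A.6 Proof of the readout guarantees

*Proof of Theorem 2(i).* The series (3) converge uniformly, so $\Phi$ is continuous. We have $\ell\le Cd$ and $b/k^2\le4096b/K^2+1$. Thus $N=\ell\dim\mathcal E\le Cd^5e^{Cb/K^2}$. □

*Proof of Theorem 2(ii) and (iii).* We first show that

$$\Phi(P)=\Phi(P')\quad\Longrightarrow\quad\rho(x,y)\le32k\big(\bar\rho(P,x)+\bar\rho(P',y)\big).\tag{9}$$

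For $x\ne y$, choose $i$ with $2R_i\le\rho(x,y)\le4R_i$. Put $r=R_i/k$ and $\omega=2^{-\ell/2}$. Split the corresponding block as

$$2^{i/2}\Phi^{(i\bmod\ell)}=\phi_{R_i}+F_{\rm fine}+F_{\rm coarse},$$

where the last two terms collect the indices above and below $i$, respectively. Lemma 1 gives

$$\|F_{\rm fine}\|\le\sum_{j\ge1}\omega^j\le2\omega,\qquad \operatorname{Lip}(F_{\rm coarse})\le\sum_{j\ge1}\omega^{-j}\frac{\Lambda\omega^{2j}}r\le\frac{2\omega\Lambda}r.$$

Write $\tau=(\bar\rho(P,x)+\bar\rho(P',y))/r$. Independent samples from $P$ and $P'$ have mean distance at most $(\tau+4k)r$. Apply the functional from (2) to the difference of the two aggregates of this block. This gives

$$0\ge\tfrac12-\tau-4\omega-2\omega\Lambda(\tau+4k).$$

Our choice of $\ell$ ensures $4\omega+8\omega\Lambda k\le1/4$ and $2\omega\Lambda\le1$. Hence $\tau\ge1/8$. Since $\rho(x,y)\le4kr$, this proves (9).

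Take infima in (9) over heatmaps with aggregate $\hat v$. By (5),

$$\rho(\hat x,x^\star)\le32k\big(\mathcal L(\hat v,\hat x)+\mathcal L(\hat v,x^\star)\big)\le64k\,\mathcal L(\hat v,x^\star)\le K\mathcal L(\hat v,x^\star).$$

This is (ii). Part (iii) follows from $\mathcal L(\Phi(P),x^\star)\le\bar\rho(P,x^\star)$. □

### A.7 Proof of the trade-off

*Proof of Theorem 3.* The upper bound is Theorem 2 for $S^{d-1}/G\subset\mathbb R^d/G$, since $\log(2q)\le2\log q$.

We next show that $W(d,q,K)\ge d-1$, using the trivial group. Take a $K$-accurate one-pass readout of width $N$. For small $\delta$, choose a $\delta$-separated set $Z\subset S^{d-1}$ with $|Z|\ge c_d\delta^{1-d}$, where $c_d>0$ depends only on $d$. Put $\varepsilon=\delta/(5K)$ and $\Pi=\operatorname{conv}\Phi(Z)$.

Every point of $(1-\varepsilon)\Phi(z)+\varepsilon\Pi$ is the aggregate of a heatmap with dispersion at most $2\varepsilon$ about $z$. It is therefore decoded within $2\delta/5$ of $z$. These subsets of $\Pi$ are consequently disjoint for distinct $z\in Z$. Comparing volumes in the affine hull of $\Pi$ gives $|Z|\le(5K/\delta)^N$. Letting $\delta\to0$ yields $N\ge d-1$.

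Put $b_0=\min\{d,\log q\}$, and fix a large absolute constant $C_1$. If $b_0/K^2\le C_1\log d$, the bound $W\ge d-1$ suffices.

Otherwise, $K\le\sqrt d$ and $m=\lfloor b_0/2\rfloor\ge48$. Take a group from Appendix A.3, of order at most $e^{m/8}\le q$, and let it act trivially on the remaining $d-2m$ coordinates. Its quotient contains the corresponding $\Omega$ isometrically. Proposition A.1 gives

$$\log(W+1)\ge\frac{m}{150000K^2}-\log(160\sqrt d)\ge\frac{cb_0}{K^2},$$

provided $C_1$ is large enough. In this case $b_0/K^2$ dominates $\log d$, so the lower bound follows.

For the second statement, Theorem 2 gives width at most $d^6$ when $K=C\sqrt{d/\log d}$ and $d$ is large. Conversely, the same lens-space construction with $m=\lfloor d/2\rfloor$ gives (1) for adaptive readouts. If $N\le d^s$ and $K\le\sqrt d$, this forces $d/K^2\le Cs\log d$. If $K>\sqrt d$, the claimed lower bound on $K$ already holds. □

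### A.8 Graph-valued labels

*Proof of Corollary 1.* The upper bound is Theorem 2 with $d=n(n+1)/2$ and $|G|\le n!$.

For the lower bound we use the $(3,18)$-regular codes of Gallager (1963). There is $\gamma>0$ such that, for every sufficiently large multiple $m$ of $18$, some binary $(m/6)\times m$ matrix $H$ has three ones in each column and no nonzero kernel vector of weight below $\gamma m$. Take $m=18\lfloor n/150\rfloor$, and let $\Gamma$ be the row space of $H$. Then $|\Gamma|\le2^{m/6}\le e^{m/8}$ and $\Gamma^\perp=\ker H$. Proposition A.1 applies with $p=2$.

It remains to place a rescaled copy of $\Omega$ in $\mathcal G_n$. Let $I_j$ be the support of column $j$. For each row $i$, create a class of two vertices $(i,0),(i,1)$. For each column $j$, create a class of eight vertices $(j,\tau)$ with $\tau\in\mathbb Z_2^{I_j}$. Join $(j,\tau)$ to $(i,\tau_i)$ for each $i\in I_j$. This uses $25m/3\le n$ vertices. Make every remaining vertex an isolated class.

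Let $A$ be the adjacency matrix, with diagonal entries that are constant on each class and different between classes. A permutation preserving $A$ preserves every class. Its action on the row classes is given by some $s\in\mathbb Z_2^{m/6}$, and the edges force $(j,\tau)\mapsto(j,\tau+s|_{I_j})$. Every $s$ occurs.

For $x\in\mathbb R^m$, let $F(x)$ be diagonal, with entry $(-1)^{\sum_i\tau_i}x_j/\sqrt8$ at $(j,\tau)$ and zero elsewhere. The map $F$ is a linear isometry whose image is orthogonal to $A$. The automorphism $s$ multiplies $x_j$ by $(-1)^{(H^\top s)_j}$. The automorphisms therefore act on this image exactly as $\Gamma$ does.

Every other permutation moves $A$ by at least some $\delta>0$. Fix $0<\varepsilon<\delta/4$. For unit vectors $x,y$, the identity aligns $A+\varepsilon F(x)$ and $A+\varepsilon F(y)$ to within $2\varepsilon$. A non-automorphism leaves distance at least $\delta-2\varepsilon>2\varepsilon$. The best alignment is thus an automorphism, so

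$$[x]\longmapsto\left[\frac{A+\varepsilon F(x)}{\sqrt{\|A\|_F^2+\varepsilon^2}}\right]$$

embeds $S^{m-1}/\Gamma$, and hence $\Omega$, isometrically up to scale. Inequality (6) completes the proof. □
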